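# The Price of Minimal Change in Refining Labeling Functions with Word Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** RuleCleaner (Li et al., KDD 2025) repairs $m$ labeling functions by changing as few of their outputs as possible on $n$ labeled datapoints. It implements the changes by adding at most $nm$ predicates. We show that no algorithm with this objective can do much better, for single-word predicates and any fixed evidence threshold in $(0,1)$.

We study keyword rules that never vote incorrectly, on data where one word determines the label. Here one new predicate per rule gives a perfect repair. Yet for $m\ge C\log n$, every repair within a constant factor of the minimum number of changes can require $nm/(\log n)^{1/2+o(1)}$ predicates. This is tight for such instances.

If $\delta nm$ extra changes are allowed, the worst case falls to $2^{\Theta(1/\delta^2)}$ predicates per rule, for small $\delta\ge(\log n)^{-1/2}$. This assumes that the rules and the true labels have trees of bounded size, and that predicates can test rule outputs and split data evenly. Finally, for independent keyword rules with coverage below the threshold, and $m$ between order $\log n$ and $n^{o(1)}$, the smallest minimum-change repair grows as a power of $n$. We bound the exponent throughout this range and determine it at the lower end.

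## 1 Introduction

Programmatic weak supervision [2] labels a dataset by combining the votes of labeling functions (LFs), which are short rules that a person can read and check. RuleCleaner [1] improves $m$ such rules using $n$ labeled datapoints. It first solves a mixed-integer linear program (MILP) for the fewest output changes that give every datapoint enough votes and make the votes accurate enough. It then adds predicates to the rules until they produce the new outputs.

Li et al. want both few changes and few predicates, in order to limit overfitting and keep the rules simple. Their guarantee on predicates is one per rule and labeled datapoint, or $nm$ in total. This is enough to memorize the labeled set. One might hope to improve it by choosing more carefully among the optimal MILP solutions, or by building better trees.

*We ask how many predicates a repair with few changes needs, when the MILP solution and the trees are chosen together and with unlimited computation.*

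**Example 1.** Three LFs vote P (positive) on the words *great*, *love* and *sturdy*, respectively. Every review must receive two votes. The word *recommend* occurs exactly in the positive reviews.

| id | words | LF-1 | LF-2 | LF-3 | missing votes |
|---|---|---|---|---|---|
| 1 | recommend, great | P | – | – | 1 |
| 2 | recommend, great, sturdy | P | – | P | 0 |
| 3 | recommend, great, love | P | P | – | 0 |

Adding a test for *recommend* makes each LF perfect, but changes four outputs. A minimum-change repair adds one vote, to review 1. If LF-2 supplies it, then LF-2 must test *sturdy* in order to keep abstaining on review 2. If LF-3 supplies it, then LF-3 must test *love*. Either way, the new predicate serves to count the votes of the other rules.

Decision trees count badly, and this effect is strong enough to make the bound of [1] nearly optimal. Our results hold for every fixed evidence threshold in $(0,1)$.

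- **A Nearly Tight Bound.** We consider *keyword instances*, where the rules never vote incorrectly, one word determines the label, and predicates test single words. For $m\ge C\log n$, every constant-factor approximation of the MILP can require $\Omega(nm/(\sqrt{\log n}\log\log n))$ predicates. Every keyword instance has an exact optimum with $O(nm\sqrt{\log\log n/\log n})$ predicates (**Section 3**).
- **The Trade-off Between Changes and Predicates.** With $\delta nm$ extra changes, $2^{O(1/\delta^2)}$ predicates per rule suffice, even for rules that make mistakes. This needs bounded-size trees for the rules and labels, and predicates that can test rule outputs and split data evenly. The exponent is optimal up to a constant for small $\delta\ge(\log n)^{-1/2}$ (**Section 4**).
- **Polynomial Growth on Independent Data.** When keyword rules vote independently with a fixed probability below the threshold, minimum-change repairs need $n^{\Omega(1)}$ predicates. This holds for $m$ from an explicit multiple of $\log n$ up to $n^{o(1)}$. At the lower end we find the exact exponent (**Section 5**).

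The lower bounds use no complexity assumption. Proofs are in the appendices.

## 2 The Repair Framework

### 2.1 Rules and Repairs

We use the model of [1]. A *rule* is a binary tree with predicates at its inner nodes and labels at its leaves. One label is ABSTAIN, and any other output is a *vote*. A *refinement step* replaces a leaf by a predicate with two arbitrarily labeled leaves. A *repair* of the rules $r_1,\dots,r_m$ is a sequence of such steps.

**Cost and size.** The *cost* of a repair is the number of outputs it changes on the $n$ labeled datapoints. Its *size* is the number of predicates it adds.

**Feasibility.** Fix an evidence threshold $\eta\in(0,1)$ and accuracy thresholds $\alpha,\beta\in[0,1]$. These are $\tau_E,\tau_{acc},\tau_{racc}$ in [1], where about $0.7$ is recommended for each. Let $e_{ij}$ indicate that repaired rule $j$ votes on datapoint $i$, and let $c_{ij}$ indicate that it votes correctly. A repair is *feasible* if it satisfies the constraints of the MILP in [1, Section 3.1]:

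$$\sum_j e_{ij}\ge\eta m\ \ \text{and}\ \ \sum_j c_{ij}\ge\alpha\sum_j e_{ij}\ \ \text{for all } i,\qquad \sum_i c_{ij}\ge\beta\sum_i e_{ij}\ \ \text{for all } j.$$

(Section 2.2 of [1] normalizes the accuracies differently. We follow the MILP, which is what the system solves.) We write OPT for the value of the MILP, which is the least cost of a feasible output matrix. A *minimum-cost repair* is a feasible repair of cost OPT.

Put $k=\lceil\eta m\rceil$ and $h=m-k$. Each datapoint needs $k$ votes and tolerates $h$ abstentions. Hidden constants may depend on the parameters that a statement declares fixed.

### 2.2 Keyword Instances

**Definition 1 (Keyword instance).** The datapoints are documents, that is, subsets of a vocabulary of $V$ words, labeled POS or NEG. The predicates test whether one word is present. A *class word* $w_0$ occurs exactly in the positive documents. Rule $r_j$ has three leaves:

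> if $w_j^+$ is present return POS, else if $w_j^-$ is present return NEG, else ABSTAIN.

The keyword $w_j^+$ occurs only in positive documents and $w_j^-$ only in negative ones. Rules may share keywords. All remaining words are *fillers*.

Testing $w_0$ at every ABSTAIN leaf is a feasible repair of size $m$, after which every rule is always correct.

The *pattern* $x\in\{0,1\}^m$ of a document records which original rules vote on it, and $|x|$ is its number of ones. The *context* of a document is its label together with its fillers. Once the context is fixed, every predicate is either constant or a coordinate of $x$. Conversely, a tree that has tested $w_0$ can read any coordinate of $x$ with one predicate.

A *new vote* is a vote that replaces an abstention. Meeting the evidence threshold takes at least $d(x)=(k-|x|)^+$ new votes on a document with pattern $x$, where $z^+=\max(z,0)$. This number can be attained. Let $Z_j(x)$ count the zeros among $x_1,\dots,x_{j-1}$. The *prefix solution* lets a rule with $x_j=0$ vote the true label exactly when $Z_j(x)\ge h$. It creates $d(x)$ new votes and no wrong ones. This proves:

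**Lemma 1.** *In a keyword instance, OPT is the sum of $d(x)$ over the labeled documents. Every minimum-cost repair creates exactly $d(x)$ new votes on each of them.*

## 3 The Size of Low-Cost Repairs

On keyword instances, the bound $nm$ can be improved by a factor of about $\sqrt{\log n}$ and no further.

**Theorem 1.** *Fix the thresholds and $K\ge1$.*

*(a) There is a constant $C$ such that, for all large $n$ and all $m\ge C\ln n$, some keyword instance with $n$ distinct documents has the following property. Every repair that meets the evidence threshold at cost at most $K\cdot\mathrm{OPT}$ has size*
$$\Omega\!\left(\frac{nm}{\sqrt{\log n}\,\log\log n}\right).$$

*(b) Every keyword instance has a minimum-cost repair of size $O\big(nm\sqrt{\log\log n/\log n}\big)$.*

**The hard instances.** We mix documents of three slightly different lengths. Set $\omega=\min(\eta,1-\eta)/2$, $c_0=\omega^3/4$, $A=96K$ and $N=\lfloor n/(A^2+2)\rfloor$, and assume $N\ge2$. Choose a real $\Delta$ and an integer $g$ with
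$$0<\Delta\le\omega/3,\qquad 16A^4/\Delta^2\le g\le m .$$
Divide the rules into $g$ groups whose sizes differ by at most one. Each group has its own pair of keywords. Draw independent documents in three batches, of sizes $n-2N$, $N$ and $N$. In batch $i$, each group votes independently with probability $p_i$, where
$$p_1=\eta+\Delta,\qquad p_2=\eta-\Delta,\qquad p_3=\eta-3\Delta .$$
The context is independent of the pattern. Its distribution is arbitrary, but is the same in all batches.

**Proposition 1.** *With probability at least $1-5/N-3/(V-1)$, this instance satisfies $\Delta mN/2\le\mathrm{OPT}\le6\Delta mN$, and every repair that meets the evidence threshold at cost at most $K\cdot \mathrm{OPT}$ has size at least*
$$\frac{\Delta m}{80}\,\min\left\{e^{c_0/\Delta^2},\ \frac{N}{\ln V}\right\}-3m .$$

The idea is that batch 2 needs many new votes, and a small tree cannot supply them without placing too many in batch 1 or batch 3.

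Shared keywords and a small vocabulary affect only the logarithmic factor. Take $g=m\ge C\ln n$, so that all keywords are distinct, and allow any fillers with $V\le n^{O(1)}$. Proposition 1 with $\Delta=\sqrt{c_0/\ln n}$ still gives size $\Omega(nm/\log^{3/2}n)$.

**How many labels are needed.** We can also regard the instance of Theorem 1(a) as a whole dataset $\mathcal X$, of which only a part is labeled. Comparing the two size bounds gives the following.

**Corollary 1.** *Consider a method that, like RuleCleaner, adds at most one predicate per rule and labeled datapoint. Suppose its output meets the evidence threshold on all of $\mathcal X$, with at most $K$ times the minimum number of changes on $\mathcal X$. Then at least $|\mathcal X|/(\log|\mathcal X|)^{1/2+o(1)}$ datapoints were labeled.*

## 4 Trading Cost for Size

A constant-factor relaxation of the cost does not make repairs small, but an additive one does. The upper bound below applies to arbitrary rules. Call a predicate space *balanced* if every set of at least two labeled datapoints is split by some predicate into two parts, each holding at least a quarter of the set.

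**Theorem 2.** *Fix the thresholds.*

*(a) Consider any instance with $q$ labels, including ABSTAIN, whose rules have $\Lambda$ leaves in total. Suppose that the predicate space is balanced and can test whether an original rule casts a given vote. Suppose also that some tree with $t$ leaves computes the true labels of the labeled datapoints. Then for every $\delta\in(0,1]$ there is a feasible repair of cost at most $\mathrm{OPT}+\delta nm$ and size at most $\Lambda t\,q^{O(1/\delta^2)}$.*

*(b) There are constants $c,C,\delta_0>0$ with the following property. For all large $n$, all $m\ge C\ln n$ and all $0<\delta\le\delta_0$, some keyword instance satisfies the hypotheses of (a) with $q=3$, $\Lambda=3m$ and $t=2$, and every feasible repair of cost at most $\mathrm{OPT}+\delta nm$ has size at least*
$$m\cdot\min\left\{2^{c/\delta^2},\ cn/\ln^{3/2}n\right\}.$$

Thus, for bounded $q$, $t$ and $\Lambda/m$, the worst case is $2^{\Theta(1/\delta^2)}$ predicates per rule whenever $(\log n)^{-1/2}\le\delta\le\delta_0$. The repair in (a) enforces the datapoint constraints separately within random blocks of $O(1/\delta^2)$ rules.

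**Example 2.** Balance cannot be weakened to the assumption of [1] that any two datapoints can be separated. Take one rule that always returns POS, with $\alpha=0$, $\beta=0.7$ and $\delta=0.1$. Half of the documents are negative, and each negative document consists of a single private word. A repair within the cost bound corrects between $0.2n$ and $0.3n$ of them, so each of the two votes is cast on at least $0.2n$ negative documents. All negative documents whose word is never tested reach the same leaf. Hence the size is at least $0.2n$.

## 5 Independent Rules with Low Coverage

The hard instances above lie close to the evidence threshold. We now consider rules that vote independently, as in the basic model of [2], with coverage well below the threshold.

Fix $0<p<\eta$. In the *independent model*, all keywords are distinct and the $n$ documents are drawn independently. The pattern has independent coordinates, each equal to 1 with probability $p$. The context has any distribution independent of the pattern, and $V\le n^{O(1)}$. Define
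$$H=\eta\ln\tfrac1\eta+(1-\eta)\ln\tfrac1{1-\eta},\qquad G=\eta\ln\tfrac1p+(1-\eta)\ln\tfrac1{1-p},$$
$$a=\max\left\{1,\tfrac1{\log_2(1/\eta)}\right\},\qquad b=\max\left\{1,\log_2\tfrac\eta p\right\},\qquad \gamma^-=\frac1{1+ab},\qquad\gamma^+=\frac HG .$$

**Theorem 3.** *In the independent model, let $(1-o(1))\ln n/G\le m\le n^{o(1)}$, and let $s^*$ be the least size of a minimum-cost repair. With probability $1-o(1)$,*
$$n^{\gamma^--o(1)}\le s^*\le n^{\gamma^++o(1)} .$$
*If $m=(1+o(1))\ln n/G$, then $s^*=n^{\gamma^++o(1)}$ with probability $1-o(1)$.*

Both exponents lie strictly between 0 and 1, and both have order $1/\log(1/p)$ as $p\to0$. For $\eta\ge1/2$ and $p\le\eta/2$, the lower one is $\gamma^-=\ln\eta/\ln p$. For example, $\eta=0.7$ and $p=0.3$ give $\gamma^-\approx0.30$ and $\gamma^+\approx0.64$.

When $m\gg\log n$, the sample typically contains no document near the threshold, so the lower bound needs a different idea. The number of votes minus $k$ is a short linear combination of subcube indicators. It must vanish on almost all patterns of density $p$, and it cannot vanish on any pattern with more than $k$ ones. We show that no short combination has both properties.

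## 6 Related Work

**Repairing labeling functions.** The closest work is [1]. It proves the $nm$ bound, shows that minimizing size for prescribed outputs is NP-hard, and reports sublinear growth of the trees in experiments. Hardness of finding a small repair does not say whether one exists. We know of no earlier lower bound on size that holds for all low-cost solutions of the MILP.

**Decision forests and counting.** Akutsu et al. [3] study the size of forests whose majority vote computes a given function. Lecomte et al. [4] study computing majority from functions of few variables. Viola [5] and Filmus et al. [6] prove depth lower bounds for forests that sample strings of a fixed Hamming weight. Our forests must also produce a fixed weight. However, their output must contain their input, and it need not have any particular distribution.

**Origins of the techniques.** Lemma 2 is a three-point variant of the standard $\Omega(1/\Delta^2)$ lower bound for estimating a bias [7]. We pass between samples and distributions by Occam's razor [8]. Approximating a vote by a random subsample is familiar from margin theory [9].

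Lemma 4 extends to biased bits the bound of Karpinski and Luby [10] on the zeros of sparse polynomials, and it uses their encoding idea. The inequality for down-closed families in its proof is probably folklore. Lemma 5 resembles Srinivasan's robust Hegedűs lemma [11], which concerns degree in positive characteristic. The count in Appendix C.3 adapts the usual DNF lower bound for threshold functions. The construction in Appendix C.1 uses Lindley's queue recursion [12].

## 7 Conclusions and Future Work

With word predicates, minimizing the number of changed outputs can force rules that are nearly as large as a table of the labeled set. Better solvers and better splitting heuristics cannot prevent this. One remedy is additive slack in the cost. Another is a richer predicate space: if "$Z_j(x)\ge h$" is allowed as a predicate, every keyword instance has a minimum-cost repair of size $2m$.

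Our constants are large, and we make no quantitative claim about the sample sizes used in [1]. Two gaps remain open: the factor $(\log\log n)^{3/2}$ in Theorem 1, and the exact exponent in Theorem 3 for larger $m$.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Proposition 1

Let $\mu_i$ be the distribution of a document in batch $i$. An *$\ell$-region* is a union of leaves of a tree with $\ell$ leaves.

**Lemma 2.** *Every $\ell$-region $F$ satisfies $\mu_2(F)\le A\mu_1(F)+\mu_3(F)/A+\ell e^{-c_0/\Delta^2}$.*

*Proof.* It suffices to prove this for each fixed context and then average. With the context fixed, a nonempty leaf $C$ prescribes the values of some number $u$ of the $g$ independent bits. All $p_i$ lie in $[\omega,1-\omega]$, so
$$p_2^2=p_1p_3+4\Delta^2\le p_1p_3\,(1+4\Delta^2/\omega^2).$$
The same holds with $1-p_i$ in place of $p_i$. Hence $\mu_2(C)^2\le e^{4u\Delta^2/\omega^2}\mu_1(C)\mu_3(C)$.

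If $u\le\omega^2/(4\Delta^2)$, then
$$\mu_2(C)\le2\sqrt{\mu_1(C)\mu_3(C)}\le A\mu_1(C)+\mu_3(C)/A.$$
Otherwise $\mu_2(C)\le(1-\omega)^u\le e^{-c_0/\Delta^2}$. Sum over the leaves in $F$. ∎

**The optimum.** The definition of $N\ge2$ gives $n-2N\ge A^2N$ and $n\le2A^2N$. Each group has at most $2m/g$ rules, so $\operatorname{Var}|x|\le m^2/g$. In batch $i$, therefore,
$$(\eta-p_i)m\le\mathbb E\,d(x)\le(\eta-p_i)^+m+2m/\sqrt g .$$
Also $\operatorname{Var}d(x)\le m^2/g$, since $d$ is a 1-Lipschitz function of $|x|$.

Let $\mathrm{OPT}_2$ be the sum of $d(x)$ over batch 2. By Lemma 1 and the choice of $g$,
$$\mathbb E\,\mathrm{OPT}_2\ge\Delta mN,\qquad \mathbb E\,\mathrm{OPT}\le4\Delta mN+2mn/\sqrt g\le5\Delta mN.$$
Both sums have variance at most $nm^2/g\le N\Delta^2m^2$. By Chebyshev's inequality, with probability at least $1-5/N$,
$$\Delta mN/2\le\mathrm{OPT}_2\le\mathrm{OPT}\le6\Delta mN. \tag{1}$$

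**All regions at once.** An $\ell$-region is described in preorder by $2\ell-1$ symbols from an alphabet of size $V+2$. So there are at most $V^{4\ell}$ of them.

For a binomial variable $X$ with mean $M$, Markov's inequality applied to $e^X$ and $e^{-X}$ gives
$$\Pr[X\ge2M+s]\le e^{-s},\qquad\Pr[X\le M/2-s]\le e^{-s}.$$
Let $X_i(F)$ count the documents of batch $i$ in $F$, and put $s=5\ell\ln V$. With probability at least $1-3\sum_{\ell\ge1}V^{-\ell}=1-3/(V-1)$, for every $\ell$ and every $\ell$-region $F$,
$$X_2(F)\le2N\mu_2(F)+s,\qquad A^2N\mu_1(F)\le2X_1(F)+2s,\qquad N\mu_3(F)\le2X_3(F)+2s.$$
Combining these with Lemma 2 and $A\ge8$ gives
$$X_2(F)\le\frac4A\big(X_1(F)+X_3(F)\big)+\ell\left(2Ne^{-c_0/\Delta^2}+10\ln V\right). \tag{2}$$

**Summing over the rules.** Take a repair as in the proposition, and let $S$ be the total number of leaves in the repaired rules. Its size is $S-3m$. Let $F_j$ be the set of documents on which rule $j$ casts a new vote. This is a union of leaves of the repaired rule.

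The evidence threshold gives $\sum_jX_2(F_j)\ge\mathrm{OPT}_2$. The cost bound gives $\sum_j(X_1(F_j)+X_3(F_j))\le K\cdot\mathrm{OPT}$. Sum (2) over $j$, and use (1) and $A=96K$:
$$\frac{\Delta mN}2\le\frac{\Delta mN}4+S\left(2Ne^{-c_0/\Delta^2}+10\ln V\right).$$
Hence $S\ge(\Delta m/80)\min\{e^{c_0/\Delta^2},N/\ln V\}$. ∎

### A.2 The Lower Bound

Use uniformly random labels and no fillers. Take $\Delta=\sqrt{c_0/\ln n}$ and $g=\lceil C\ln n\rceil$, where $C=\max\{16A^4/c_0,\,3/\omega\}$. Then $V=2g+1$ and $e^{c_0/\Delta^2}=n$.

Two documents have the same pattern with probability at most $(1-\omega)^g\le n^{-3}$. So with probability $1-o(1)$, all documents are distinct and the conclusion of Proposition 1 holds. Since $N=\Theta(n)$ and $\ln V=O(\log\log n)$, this proves Theorem 1(a). ∎

### A.3 The Upper Bound

**Lemma 3.** *Consider at most $n$ documents with the same label, and desired outputs that depend only on their patterns.*

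*(i) Any $s$ of them can be separated according to their desired outputs with at most $s$ splits.*

*(ii) Let $P$ and $T$ be subsets such that every pattern in $P$ differs from every pattern in $T$ in at least $\Delta m$ coordinates. Then $|P|\lceil\ln(n+1)/\Delta\rceil$ splits suffice to ensure that no leaf meets both sets.*

*Proof.* For (i), split any leaf that holds two different desired outputs on a coordinate where the two patterns differ. Each split increases the number of nonempty leaves.

For (ii), process each member $x$ of $P$ in turn. By averaging, some coordinate distinguishes $x$ from at least a $\Delta$ fraction of the members of $T$ in its current leaf. Split on that coordinate and repeat. After $\lceil\ln(n+1)/\Delta\rceil$ splits, no member of $T$ remains with $x$. ∎

We implement the prefix solution. For large $n$, put $L=\lfloor\frac12\log_2n\rfloor$ and $\Delta=\sqrt{\ln\ln n/L}$. If $m\le L$, each rule can read $w_0$ and the whole pattern with at most $2\sqrt n$ predicates. So assume $m>L$, which gives $\Delta m\ge1$.

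Fix a rule $j$, and consider the labeled documents with $x_j=0$. The rule should vote exactly when $\sigma_j(x)=(Z_j(x)-h)/m$ is nonnegative. Draw $i_1,\dots,i_L$ independently and uniformly from $\{1,\dots,m\}$, and set
$$\hat\sigma(x)=\frac{|\{l: i_l<j,\ x_{i_l}=0\}|}{L}-\frac hm .$$
Call a document *atypical* if $|\hat\sigma(x)-\sigma_j(x)|>\Delta$. By Hoeffding's inequality this has probability at most $2e^{-2L\Delta^2}=2/\ln^2n$. Fix indices for which at most $2n/\ln^2n$ documents are atypical.

At the ABSTAIN leaf, read $w_0$ and these $L$ coordinates, using at most $2\sqrt n$ predicates. The value $\hat\sigma$ is constant on each resulting cell. We finish each cell as follows.

- If $|\hat\sigma|\le2\Delta$, apply Lemma 3(i). Every document in the cell is atypical or has $|\sigma_j|\le3\Delta$.
- If $\hat\sigma>2\Delta$, let $T$ be the typical documents and $P$ those with $\sigma_j<0$. Members of $T$ have $\sigma_j>\Delta$, so members of $P$ are atypical. One coordinate changes $\sigma_j$ by at most $1/m$, so Lemma 3(ii) applies. Afterwards, leaves that avoid $P$ can vote. The other leaves hold only atypical documents, and we finish them by Lemma 3(i).
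- If $\hat\sigma<-2\Delta$, proceed symmetrically, with $P$ the documents that have $\sigma_j\ge0$.

The number of predicates added to rule $j$ is at most
$$2\sqrt n+\#\{\text{documents with }x_j=0,\ |\sigma_j(x)|\le3\Delta\}+O\!\left(\frac n{\Delta\ln n}\right).$$
The first and last terms are $O(\Delta n)$. For a fixed document, the integers $Z_j(x)$ with $x_j=0$ are distinct. So it contributes to the middle term for at most $6\Delta m+1\le7\Delta m$ rules. The total size is $O(\Delta nm)$, which proves Theorem 1(b). ∎

## Appendix B. Proof of Theorem 2

### B.1 The Upper Bound

Replacing an output by the true label never violates a constraint that held before. We use this fact twice.

**Making each block feasible.** Start with an optimal output matrix, and let $L=\lceil36/\delta^2\rceil$. For a datapoint $i$ and a block $B$ of rules, put
$$U=\sum_{j\in B}(c_{ij}-\alpha e_{ij}),\qquad W=\sum_{j\in B}(e_{ij}-\eta).$$
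If $U,W\ge0$ for every block of a partition, then both constraints on datapoint $i$ hold.

If $m<L$, use a single block, for which $U,W\ge0$ already. Otherwise, partition the rules uniformly at random into blocks of prescribed sizes in $[L,2L)$. Each of $U$ and $W$ is then a sum sampled without replacement from numbers that have nonnegative mean and lie in an interval of length 1. Its variance is at most $|B|/4$. So $(-U)^+$ and $(-W)^+$ each have expectation at most $\sqrt{|B|}/2$.

Within $B$, replace $\lceil(-U)^+\rceil$ wrong votes and $\lceil(-W)^+\rceil$ abstentions by the true label. Enough exist, because $-U$ is at most the number of wrong votes and $-W$ is at most the number of abstentions. Now $U,W\ge0$. The expected number of these changes is at most
$$\sqrt{|B|}+2\le3|B|/\sqrt L\le\delta|B|/2 .$$
Fix a partition for which the total, over all datapoints and blocks, is at most $\delta nm/2$.

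**Implementing one block.** Let $R=q^{2L}$ and $\varepsilon=\delta/(2R)$. Call the vector of desired outputs of $B$ on a datapoint its *row*. There are at most $R$ possible rows.

A tree with at most $tR$ leaves determines the true label and the original outputs of all rules in $B$. Consider a leaf that holds $s\ge1$ datapoints. Permuting their rows preserves the cost, the rule accuracy constraints and the conditions $U,W\ge0$.

Using balanced predicates, repeatedly split any piece of this leaf that has more than $\max(1,\varepsilon s)$ datapoints. Every final piece has at least $\varepsilon s/4$ datapoints, so there are at most $4/\varepsilon$ pieces. List the datapoints piece by piece, list their rows so that equal rows are consecutive, and match the two lists.

Fewer than $R$ pieces receive two different rows, and each such piece has at most $\varepsilon s$ datapoints. Give all datapoints in these pieces the row in which every rule votes correctly. This adds at most $R\varepsilon s|B|=\delta s|B|/2$ to the cost. Over all leaves and blocks, it adds at most $\delta nm/2$.

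The desired outputs of $B$ are now constant on each leaf of a tree with at most $8tR^2/\delta$ leaves. Attach a suitably labeled copy of this tree at every leaf of every rule in $B$. The resulting repair is feasible, has cost at most $\mathrm{OPT}+\delta nm$, and has size at most $8\Lambda tR^2/\delta$. ∎

### B.2 The Lower Bound

Apply Proposition 1 with $K=2$, with $g$ as in Appendix A.2, and with
$$\Delta=\max\left\{4A^2\delta,\ \sqrt{c_0/\ln n}\right\}.$$
This is admissible for small $\delta_0$ and large $n$. Use uniformly random labels and $4n$ fillers, each present independently with probability $1/2$. Thus $V=O(n)$.

A given filler splits a given set of $s\ge2$ documents in a balanced way with probability at least $1/5$. For $s\le4$ this is checked directly, and for $s\ge5$ Chebyshev's inequality bounds the failure probability by $4/s$. So the predicate space is balanced except with probability $2^n(4/5)^{4n}=o(1)$. The keywords test the votes of the rules and $w_0$ gives the label, so the hypotheses of (a) hold.

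By Proposition 1, $\delta nm\le2A^2\delta Nm\le\Delta mN/2\le\mathrm{OPT}$. A repair within the additive bound therefore has cost at most $2\,\mathrm{OPT}$. Its size divided by $m$ is at least
$$\frac1{80}\min\left\{\Delta e^{c_0/\Delta^2},\ \frac{\Delta N}{\ln V}\right\}-3.$$
The second term in the minimum is $\Omega(n/\ln^{3/2}n)$. The first is $2^{\Omega(1/\delta^2)}$ if $\Delta=4A^2\delta$, and otherwise it exceeds the second. Taking $c$ and $\delta_0$ small enough completes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $D=G-H>0$, which is the Kullback–Leibler divergence of Bernoulli($\eta$) from Bernoulli($p$). We write $\Pr_p$ and $\Pr_\eta$ for independent bits with these biases.

### C.1 The Upper Bound

We arrange the rules in a cycle and distribute $h$ permissions to abstain evenly around it. Each permission moves forward until an abstaining rule uses it.

Put $L=\min(m,\lceil\ln n/G\rceil)=(1+o(1))\ln n/G$. With indices modulo $m$, define
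$$\rho_j=\lfloor jh/m\rfloor-\lfloor(j-1)h/m\rfloor\in\{0,1\},\qquad\xi_j=\rho_j+x_j-1 .$$
A *window* is a sequence of consecutive indices, and its *sum* is the sum of its $\xi_j$. On a window of length $\ell\le m$,
$$(1-\eta)\ell-2\le\sum\rho_j\le(1-\eta)\ell+1. \tag{3}$$

Call $x$ *regular* if no window of length between $L$ and $m$ has positive sum. By (3), a window of length $\ell$ with positive sum has more than $\eta\ell-1$ ones. By the Chernoff bound this has probability $O(e^{-\ell D})$. The expected number of irregular documents is therefore $O(nm^2e^{-LD})=n^{\gamma^++o(1)}$. By Markov's inequality, their actual number is at most $n^{\gamma^++o(1)}$ with probability $1-o(1)$.

**Regular patterns.** Let $\nu_j$ be the largest sum of a window ending at $j$, over all lengths including zero. A full turn has nonpositive sum, so the maximum exists. By regularity it is attained at a length below $L$. Moreover,
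$$\nu_j=\max(0,\nu_{j-1}+\xi_j).$$
Hence $\nu_{j-1}+\rho_j-\nu_j$ equals $0$ if $x_j=1$, and equals $\min(1,\nu_{j-1}+\rho_j)$ if $x_j=0$. These quantities add up to $h$ around the cycle.

Let a rule with $x_j=0$ abstain if $\rho_j=1$ or $\nu_{j-1}\ge1$, and vote the true label otherwise. Then exactly $h$ rules abstain, so exactly $d(x)$ new votes are cast.

**The trees.** A rule with $\rho_j=0$ tests $w_0$ and then reads $x_{j-1},x_{j-2},\dots$ in order. It abstains as soon as the window read has positive sum. Failing that, it votes after reading $L-1$ bits or more than $(1-\eta)L+1$ zeros. In the latter case, (3) shows that no extension of length below $L$ has positive sum.

At an inner node, the string read has at most $(1-\eta)L+1$ zeros. Its sum is nonpositive, so by (3) it has at most $\eta L+2$ ones. Its probability under $\Pr_\eta$ is therefore $\Omega(e^{-LH})$. Nodes at the same depth correspond to disjoint events, so the tree has $O(Le^{LH})=n^{\gamma^++o(1)}$ inner nodes.

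**Irregular patterns.** For each irregular labeled document and each rule, extend the leaf of that document by a path that tests $w_0$ and all $m$ coordinates. Give the end of the path the output of the prefix solution, and give the other new leaves the old label. This affects only documents with the same label and pattern. It takes at most $m(m+1)$ predicates per irregular document.

The result is a minimum-cost repair of size at most $n^{\gamma^++o(1)}$. ∎

### C.2 Supports of Sparse Polynomials

We identify Boolean vectors with sets.

**Lemma 4.** *Let $P(z)$ be a real multilinear polynomial with at most $M$ monomials and $P(\emptyset)\ne0$. Let each $z_i$ be $0$ with probability $\theta$ and $1$ otherwise, independently. If $b\ge1$ and $2^{-b}\le\theta<1$, then $\Pr[P(z)\ne0]\ge M^{-b}$.*

*Proof.* Put $\lambda=(1-\theta)/\theta\le2^b-1$. We first claim that every down-closed family $\mathcal U$ satisfies
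$$\sum_{U\in\mathcal U}\lambda^{|U|}\le|\mathcal U|^b .$$
Induct on the ground set, the empty ground set being trivial. Suppose $M_0$ members avoid a given element and $M_1$ contain it. Then $M_1\le M_0$, and both parts are down-closed once the element is deleted. So the sum is at most $M_0^b+\lambda M_1^b$. By convexity, $(M_0+M_1)^b-M_0^b\ge(2^b-1)M_1^b$, which proves the claim.

For each $y$ with $P(y)\ne0$, let $\mathcal U_y$ consist of the sets $U$ disjoint from $y$ such that $P(y\cup W)=0$ for all nonempty $W\subseteq U$. This family is down-closed.

Set the variables in $y$ to 1, which does not increase the number of monomials. For $U\in\mathcal U_y$, the coefficient of $\prod_{i\in U}z_i$ in the resulting polynomial is
$$\sum_{W\subseteq U}(-1)^{|U\setminus W|}P(y\cup W)=\pm P(y)\ne0 .$$
Hence $|\mathcal U_y|\le M$.

Every set $z$ contains a maximal subset $y$ with $P(y)\ne0$, and then $z\setminus y\in\mathcal U_y$. Therefore
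$$1\le\sum_{y:P(y)\ne0}\Pr[y]\sum_{U\in\mathcal U_y}\lambda^{|U|}\le M^b\Pr[P\ne0].\qquad∎$$

**Lemma 5.** *Let $Q$ be a real linear combination of at most $T$ indicators of subcubes of $\{0,1\}^m$. If $\Pr_\eta[Q\ne0]\ge1/3$, then $\Pr_p[Q\ne0]\ge(12T)^{-ab}/6$, with $a,b$ as in Section 5.*

*Proof.* Draw $x$ with bias $\eta$. Obtain $x'$ by keeping each of its ones independently with probability $\theta=p/\eta$. Then $x'$ has bias $p$. Given $x$, write $Q(x')$ as a polynomial $P$ in the variables $z_i=1-x_i'$ for $i\in x$. Note that $P(\emptyset)=Q(x)$.

A subcube that fixes $u$ coordinates to 1 *survives* if they are all 1 in $x$. This has probability $\eta^u$. A surviving subcube contributes at most $2^u$ monomials to $P$, and any other subcube contributes none.

Define $u_0$ by $\eta^{u_0}=1/(12T)$. With probability at least $11/12$, no subcube with $u\ge u_0$ survives. The expected number of monomials contributed by the remaining subcubes is at most
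$$T\max(1,2\eta)^{u_0}=(12T)^a/12 .$$
By Markov's inequality, with probability at least $\frac13-\frac1{12}-\frac1{12}=\frac16$, the polynomial $P$ has at most $(12T)^a$ monomials and $P(\emptyset)\ne0$. Apply Lemma 4. ∎

### C.3 The Lower Bounds

Say that a repair *fits* a document if it creates exactly $d(x)$ new votes on it. By Lemma 1, a minimum-cost repair fits all labeled documents.

**From the sample to the distribution.** By preorder encoding, there are at most $(V+3)^{2S}$ lists of $m$ rules with $S$ leaves in total. Put
$$\varepsilon_S=\frac{S\,(2\ln(V+3)+\ln n)}{n}=S\,n^{-1+o(1)}.$$
A repair that fails to fit a random document with probability above $\varepsilon_S$ fits the whole sample with probability at most $e^{-n\varepsilon_S}$. So, except with probability $\sum_{S\ge1}n^{-S}=o(1)$, no such repair fits the sample.

Assume this, and take a minimum-cost repair with $S$ leaves in total. Fix a context for which the unfit patterns have $\Pr_p$-measure at most $\varepsilon_S$. Every nonempty leaf is now a subcube of $\{0,1\}^m$.

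**Patterns at the threshold.** Call a pattern $x$ of weight $k-1$ *clean* if the repair fits $x$ and every pattern of weight $k$ above $x$. A clean $x$ reaches a leaf that casts a new vote. That leaf contains none of the weight-$k$ patterns above $x$, since they receive no new vote. It therefore fixes every zero of $x$, and so contains no other pattern of weight $k-1$. Thus at most $S$ patterns are clean.

Each pattern of weight $k-1$ or $k$ has probability $\Omega(e^{-mG})$. So $O(\varepsilon_Se^{mG})$ of them are unfit, and each makes at most $m$ patterns unclean. Hence
$$\Omega(e^{mH}/m)\le\binom m{k-1}\le S+O(m\,\varepsilon_Se^{mG}).$$
Since $e^{mG}\ge n^{1-o(1)}$ and $m\le n^{o(1)}$, this gives
$$S\ge n^{1-o(1)}e^{-mD}. \tag{4}$$
For $m=(1+o(1))\ln n/G$, the right side is $n^{\gamma^+-o(1)}$.

**General $m$.** Define
$$Q(x)=|x|-k+(\text{number of new votes on }x).$$
This is a linear combination of at most $S+m+1\le2S$ subcube indicators. It is positive whenever $|x|>k$. By the central limit theorem, $\Pr_\eta[Q\ne0]\ge1/3$ for large $n$.

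On the other hand, $Q$ vanishes on every fitted pattern with $|x|\le k$. Lemma 5, the Chernoff bound and (4) give
$$\frac{(24S)^{-ab}}6\le\Pr_p[Q\ne0]\le\varepsilon_S+e^{-mD}\le S\,n^{-1+o(1)} .$$
Thus $S\ge n^{\gamma^--o(1)}$. The size of the repair is $S-3m$, and $m\le n^{o(1)}$, so both lower bounds hold for the size as well. Together with Appendix C.1, this proves Theorem 3. ∎
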